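# Lower Complexity Bounds for Forecasting the Modal Split in Combined Network Equilibrium Models with Capacity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many shortest-path computations are needed to find the equilibrium car share to accuracy $\delta$ in the combined distribution–modal split–assignment model. The network may have any size and is accessed through an oracle that returns cheapest routes between all zones.

For the stable dynamics model with bounded route length, calibration parameters and Euclidean norm of equilibrium delays, the deterministic complexity is $\Theta(\delta^{-4})$. The lower bound holds for one origin–destination pair on a known planar graph with hidden link costs. It extends to randomized methods when there are two trip purposes, the graph is hidden, and routes may have logarithmically many links. With a known graph and four purposes, randomized methods need $\delta^{-4+\zeta}$ calls, where $\zeta\to0$ as the allowed route length grows. The $\varepsilon^{-2}$ bound of Kubentayeva et al. for stable dynamics is also optimal in this oracle model. For the Beckmann model with Lipschitz link times, the deterministic complexity is $\Theta(\delta^{-2})$.

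**Keywords:** combined model, modal split, stable dynamics, capacity constraints, oracle complexity, lower bounds

## 1 Introduction

Combined models describe the choice of destination, travel mode and route by a single convex program. Evans (1976) joined trip distribution with the assignment model of Beckmann et al. (1956), and Abrahamsson and Lundqvist (1999) studied a version with nested mode choice. Kubentayeva et al. (2023) extended that version to the stable dynamics model of Nesterov and de Palma (2003), in which link capacities are hard constraints.

Kubentayeva et al. solve the dual problem by the universal method of similar triangles (USTM). Their Theorem 3.4 gives accuracy $\varepsilon$ in the objective after $4(MR/\varepsilon)^2$ iterations, where $M=\sqrt{2H}N$. Here $N$ is the number of trips, $H$ bounds the number of links in a route, and $R$ is the Euclidean norm of the equilibrium delays.

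A planner usually needs a forecast, such as the share of trips made by car. Since the entropy is strongly convex, the bound above gives this share to accuracy $\delta$ in $O(\delta^{-4})$ iterations. One might expect much better: the share is a single number, and the logit model makes it a smooth function of travel costs.

Known lower bounds do not rule out such an improvement. Those of Nemirovski and Yudin (1983) and Braun et al. (2017) concern the minimization of general convex functions. Those of Klein and Young (2015), Jaggi (2013) and Lan (2013) concern methods that assemble a whole solution from the answers of a linear optimization oracle. They rest on the fact that every good solution needs many answers, which places no restriction on a method that outputs one number. We know of no earlier oracle lower bound for the demand forecast of a combined model.

Our examples hide a cost change of order $\delta^2$ and let the network amplify it to order $\delta$. Several ingredients have precedents:

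- The main amplifier is a capacitated version of the Braess graphs of Roughgarden (2006). Englert et al. (2010) used such graphs to show that a small change of demand can reroute all agents.
- Exponential amplification with several commodities appears in Lin et al. (2011).
- Hiding useful links behind dummy ones is familiar from sublinear algorithms (Parnas and Ron, 2007).
- One example iterates the secret sharing scheme of Shamir (1979) and encodes linear equations by flows, in the spirit of Itai (1978).

Let $\kappa$ bound the calibration parameters and put $\theta=\kappa R\sqrt H$. For $\theta\ge1$, $H\ge8$ and small $\delta$, our **main contributions** are as follows.

- In the stable dynamics model, deterministic methods need $\Theta(\theta^2\delta^{-4})$ oracle calls. The lower bound uses one origin–destination pair, two modes and a planar graph known to the method.
- With two trip purposes and a hidden graph, randomized methods need $\Omega\big((\theta^2\delta^{-4})^{1-1/\lfloor H/4\rfloor}\big)$ calls. This is tight when $H\ge\log_2(\theta^2\delta^{-4})$.
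- The same examples show that the order $(MR/\varepsilon)^2$ cannot be improved, even for estimating only the optimal value. For randomized methods this again requires $H$ to be at least logarithmic.
- With a known graph and four trip purposes, randomized methods need $\delta^{-4+\zeta}$ calls as $\delta\to0$, for every $\zeta>0$ and $H\ge H_0(\zeta)$.
- In the Beckmann model with $\Lambda$-Lipschitz link times and $\lambda=\kappa\Lambda NH\ge1$, the deterministic complexity is $\Theta(\lambda\delta^{-2})$. The Evans algorithm attains it.

Section 2 defines the model and the oracle, and Section 3 gives the upper bounds. Sections 4 and 5 prove the lower bounds for the two assignment models. Section 6 discusses their scope.

## 2 Problem statement

### 2.1 Combined model

The network is a directed graph with numbered links, and each mode $m$ may use a subset of them. A route is a simple path from an origin to a destination. Link $e$ costs $\bar t_e+c_e^m+p_e$ for mode $m$. The three terms are nonnegative and denote the free-flow time, a mode-specific cost and the delay.

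Let $x\ge0$ be the vector of route flows, split by trip purpose $r$, agent type $a$ and mode $m$. It determines the trip table $d(x)=(d_{ij}^{ram})$ and the link flows $f_e^m(x)$. We write $f_e=\sum_m f_e^m$ and $d_{ij}^{ra}=\sum_m d_{ij}^{ram}$. The polytope $X$ consists of the flows with prescribed productions and attractions:
$$\sum_{j,m}d_{ij}^{ram}=l_i^{ra},\qquad \sum_{i,a,m}d_{ij}^{ram}=w_j^r .$$
Define
$$S(d)=\sum_{i,j,r,a}\frac{d_{ij}^{ra}\ln d_{ij}^{ra}}{\gamma_r}+\sum_{i,j,r,a,m}\frac{d_{ij}^{ram}}{\alpha_a}\Big(\ln\frac{d_{ij}^{ram}}{d_{ij}^{ra}}+\beta_{am}\Big),$$
$$C(x)=\sum_{e,m}(\bar t_e+c_e^m)f_e^m(x)+S(d(x)).$$
The two versions of problem (P3) in Kubentayeva et al. (2023) are
$$P(x)=C(x)\to\min_{x\in X,\ f(x)\le\bar f},\tag{SD}$$
$$P(x)=C(x)+\sum_e\int_0^{f_e(x)}\big(\tau_e(y)-\bar t_e\big)\,dy\to\min_{x\in X}.\tag{B}$$
Here $\bar f_e$ are capacities, and the link times $\tau_e$ are nondecreasing with $\tau_e(0)=\bar t_e$. The optimal value is $P^*$.

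A *response* to delays $p\ge0$ is a minimizer of $C(x)+\langle p,f(x)\rangle$ over $X$. An *equilibrium* is a pair $(x^*,p^*)$ in which $x^*$ is a response to $p^*$ and the following holds:

- in (SD), $f(x^*)\le\bar f$, and only saturated links have positive delay;
- in (B), $p_e^*=\tau_e(f_e(x^*))-\bar t_e$ for all $e$.

These are the optimality conditions of the two problems.

We consider instances with $N$ trips, at most $H$ links per route, and $0<\alpha_a,\gamma_r\le\kappa$. The class $\mathcal S$ consists of such instances of (SD) having an equilibrium with $\|p^*\|_2\le R$. The class $\mathcal B$ consists of such instances of (B) whose link times are $\Lambda$-Lipschitz on $[0,N]$. Throughout,
$$\theta=\kappa R\sqrt H,\qquad \lambda=\kappa\Lambda NH .$$

### 2.2 Shortest-path oracle

Given $p\ge0$, the oracle returns a cheapest route and its cost for every origin, destination and mode that admit a route. A route is reported as a list of link numbers. Ties are broken in favor of fewer links, and then lexicographically.

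A method knows the class parameters, zones, productions, attractions and calibration parameters. For every link number it also knows $\bar t_e$ and either $\bar f_e$ or $\tau_e$. A method *with a map* knows in addition the graph and the links open to each mode, so only the costs $c_e^m$ are hidden from it.

We count oracle calls and allow any computation between them. In particular, one call yields a response to $p$. USTM, the Evans algorithm and column generation all fit this description.

A method *forecasts within $\delta$* if it outputs the equilibrium number of car trips with error at most $\delta N$. A randomized method must do so with probability at least $2/3$ on every instance. Calls are counted in the worst case.

## 3 Upper bounds

The arguments in this section are standard. They provide the rates that the lower bounds will match.

**Lemma 3.1.** *Let $(x^*,p^*)$ be an equilibrium and $d^*=d(x^*)$. For every $x\in X$,*
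$$\frac{\|d(x)-d^*\|_1^2}{2\kappa N}\le
\begin{cases}C(x)+\langle p^*,f(x)-\bar f\rangle-P^*&\text{in (SD)},\\ P(x)-P^*&\text{in (B)}.\end{cases}$$
*In particular, $d^*$ is unique.*

*Proof.* Up to a linear term, $S(d)-\kappa^{-1}\sum d_{ij}^{ram}\ln d_{ij}^{ram}$ equals
$$\sum\Big(\frac1{\gamma_r}-\frac1\kappa\Big)d_{ij}^{ra}\ln d_{ij}^{ra}+\sum\Big(\frac1{\alpha_a}-\frac1\kappa\Big)d_{ij}^{ram}\ln\frac{d_{ij}^{ram}}{d_{ij}^{ra}},$$
which is convex. By Pinsker's inequality, $S$ is therefore $1/(\kappa N)$-strongly convex in $\|\cdot\|_1$ on tables with $N$ trips. Since $x^*$ is a response to $p^*$,
$$C(x)-C(x^*)+\langle p^*,f(x)-f(x^*)\rangle\ge\frac{\|d(x)-d^*\|_1^2}{2\kappa N}.$$
For (SD), use $\langle p^*,f(x^*)\rangle=\langle p^*,\bar f\rangle$. For (B), use the convexity of the integrals. ∎

**Theorem 3.2.** *A deterministic method finds $\hat d$ with $\|\hat d-d^*\|_1\le\delta N$ in $\lceil4\theta^2\delta^{-4}\rceil$ calls on $\mathcal S$, and in $1+\lceil8\lambda\delta^{-2}\rceil$ calls on $\mathcal B$.*

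*Proof.* Every $x\in X$ satisfies $f(x)\ge0$ and $\|f(x)\|_2\le\sqrt HN$.

On $\mathcal S$, start from $p^0=0$. Let $x^k$ be a response to $p^k$, let $f^k=f(x^k)$, and set $p^{k+1}=(p^k+\eta(f^k-\bar f))_+$ with $\eta=R/(N\sqrt{HK})$. The projection inequality and Young's inequality give
$$\langle f^k-\bar f,p^*-p^k\rangle\le\frac{\|p^*-p^k\|_2^2-\|p^*-p^{k+1}\|_2^2}{2\eta}+\frac\eta2\|f^k\|_2^2-\langle\bar f,p^{k+1}-p^k\rangle .$$
The sum over $0\le k<K$ is at most $RN\sqrt{HK}$. Comparing the response $x^k$ with $x^*$ gives $C(x^k)+\langle p^k,f^k-\bar f\rangle\le P^*$. By Lemma 3.1, the left side above is therefore at least $\|d(x^k)-d^*\|_1^2/(2\kappa N)$. The average $\hat d$ of the tables $d(x^k)$ thus satisfies $\|\hat d-d^*\|_1^2\le2\theta N^2/\sqrt K$.

On $\mathcal B$, use the Evans algorithm, viewed as a generalized conditional gradient method (cf. Bach, 2015). Let $x^0$ be a response to $0$ and $y^k$ a response to $\tau(f(x^k))-\bar t$. Set $x^{k+1}=x^k+\eta_k(y^k-x^k)$ with $\eta_k=2/(k+2)$. Convexity and $\|f(y^k)-f(x^k)\|_2^2\le2HN^2$ give
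$$P(x^{k+1})-P^*\le(1-\eta_k)\big(P(x^k)-P^*\big)+\eta_k^2\Lambda HN^2 .$$
By induction, $P(x^k)-P^*\le4\Lambda HN^2/(k+2)$ for $k\ge1$. Lemma 3.1 completes the proof. ∎

Combining Lemma 3.1 with the guarantee of Kubentayeva et al. at $\varepsilon=\delta^2N/(2\kappa)$ gives the same order for USTM on $\mathcal S$, namely $32\,\theta^2\delta^{-4}$ iterations.

## 4 Lower bounds for the stable dynamics model

Below, $c_0$ and $\delta_0$ are sufficiently small positive absolute constants.

All our instances have one agent type, $\alpha=\gamma_r=\kappa$ and $\beta=0$. Each trip purpose has one origin and one destination. The *main purpose* has $D$ trips from $s$ to $z$ and may use a separate transit link. All other purposes have car routes only. A flow is then a response if it uses only cheapest routes within each mode and the main purpose makes
$$\frac{D}{1+\exp\big(\kappa(T_{\rm car}-T_{\rm transit})\big)}\tag{1}$$
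trips by car, where $T_{\rm car}$ and $T_{\rm transit}$ are the least costs of its two modes.

Call $(I_0,I_1)$ a *$\delta$-pair* if $I_1$ is obtained from $I_0$ by raising the car costs of some *marked* links, and their equilibrium numbers of car trips differ by more than $2\delta N$.

**Lemma 4.1.** *Suppose that a $\delta$-pair is drawn from some distribution, and that a method run on $I_0$ receives a marked link with probability at most $1/4$. Then the method fails to forecast within $\delta$ on some instance of these pairs.*

*Proof.* An answer without marked links remains the answer after their costs are raised. So, with the same random bits, the runs on $I_0$ and $I_1$ coincide with probability at least $3/4$. No output is correct for both instances. The two average success probabilities therefore sum to at most $5/4<4/3$. ∎

### 4.1 Ladder network

A *road* is a path of $h$ links of equal capacity. A delay $\rho$ on a road is divided equally among its links and contributes $\rho^2/h$ to $\|p\|_2^2$. A road or link is *free* if its capacity is $N$. Free-flow times and costs are zero unless specified.

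For an integer $L\ge2$ put
$$q=\frac D{2L},\qquad T=\frac1\kappa\ln\frac{2L+1}{2L-1}\le\frac2{\kappa L}.$$
The *ladder* has a free transit link from $s$ to $z$ and the following car network:

- access roads $s\to u_i$ and $v_i\to z$ of capacity $q$, for $1\le i\le L$;
- free diagonal roads $u_i\to v_{i+1}$, for $1\le i<L$;
- a subnetwork from $u_i$ to $v_i$, called rung $i$, to be specified later.

In *state 0*, the main purpose sends $q$ through each rung and nothing through the diagonals. In *state 1*, it sends $q/2$ through each rung and each diagonal. Its remaining trips use transit. The numbers of car trips in the two states are $D/2$ and $D/2-D/(4L)$. Both states respect the access capacities. When all costs and delays are zero, state 0 uses cheapest routes and agrees with (1).

**Lemma 4.2.** *Suppose that the cheapest passage through rung $i$ costs $\rho_i\ge0$, that only such passages are used, and that $\sum_i\rho_i=T$. Then there are delays on the access roads saturated in state 1, of squared norm at most $2LT^2/h$, under which state 1 uses cheapest routes and agrees with (1).*

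*Proof.* Give $s\to u_i$ the delay $\sum_{j>i}\rho_j$, and give $v_i\to z$ the delay $\sum_{j<i}\rho_j$. Each delay is at most $T$. The only unsaturated access roads are $s\to u_L$ and $v_1\to z$, and their delays are zero.

The cheapest route through rung $i$ costs $T$. The route through diagonal $i$ costs $\sum_{j>i}\rho_j+\sum_{j\le i}\rho_j=T$ as well. Finally, $D/(1+e^{\kappa T})=D/2-D/(4L)$. ∎

Thus the costs of all $L$ rungs add up in the equilibrium cost, although a route crosses at most one rung.

In Subsections 4.2 and 4.3 we have $H\ge8$ and $\theta\ge1$, and we take
$$h=\lfloor H/4\rfloor\ge H/8,\qquad L=2\lfloor1/(26\delta)\rfloor\ge128 .$$
For $D\ge2N/3$ these choices give
$$\frac D{4L}>2\delta N,\qquad \frac{T^2}h\le\frac{32R^2}{\theta^2L^2},\qquad \frac{2LT^2}h\le\frac{R^2}2.\tag{2}$$

### 4.2 Deterministic methods

**Theorem 4.3.** *Let $H\ge8$, $\theta\ge1$ and $\delta\le\delta_0$. Every deterministic method that forecasts within $\delta$ on $\mathcal S$ needs at least $c_0\theta^2\delta^{-4}$ calls. This holds even for methods with a map, on planar networks with one origin–destination pair.*

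*Proof.* Take $D=N$ and $n=\lfloor\theta^2L^3/256\rfloor$. In $I_0$, each rung consists of $4n$ parallel roads of capacity $q/(4n)$. State 0, spread evenly over these roads, is an equilibrium with zero delays. The graph is planar: place $v_1,u_1,v_2,u_2,\dots$ on a line, with $s$ above it and $z$ below it.

Suppose that the method makes at most $nL$ calls on $I_0$. Each answer contains at most one rung road. Hence there are $L/2$ rungs in each of which at most $2n$ roads are ever returned. In each of these rungs, mark $2n$ roads that were never returned and give them the cost $\sigma=2T/L$. This defines $I_1$.

Use state 1 in $I_1$. In a modified rung, the flow $q/2$ saturates the $2n$ unmarked roads, and we give each of them the delay $\sigma$. In the other rungs, spread the flow evenly with no delay. The rung costs sum to $T$, so Lemma 4.2 yields an equilibrium. By (2),
$$\|p^*\|_2^2\le\frac{R^2}2+\frac{nL\sigma^2}h\le\frac{R^2}2+\frac{128\,nR^2}{\theta^2L^3}\le R^2 .$$
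So $(I_0,I_1)$ is a $\delta$-pair in $\mathcal S$ with a common map, and the method receives no marked link. Apply Lemma 4.1 and note that $nL\ge\theta^2L^4/512$. ∎

### 4.3 Randomized methods

A randomized method defeats the previous example by sampling a few roads. We now hide the marked links so that sampling does not find them.

Fix integers $n$ and $1\le k\le h$. A *segment* is a path of $g=\lceil h/k\rceil$ car links. A *corridor* connects an entry node to an exit node by two structures:

- a *chain* of $k$ bundles in series, each consisting of $n$ parallel segments;
- $n$ separate *lanes*, each consisting of $2k$ segments in series.

Inner nodes of the corridor touch no other links. All corridor links have identical known data, zero free-flow time and zero cost. A passage through the corridor has at most $2kg\le4h-2$ links.

Divide the link numbers of the corridor into $3kn$ fixed ordered $g$-tuples, called *tags*. A *wiring* is a bijection between tags and segments. A method without a map does not know the wiring.

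**Lemma 4.4.** *Let $h\ge2$ and $n\ge2^{20}$. Fix the network outside the corridor, and consider methods without a map.*

*(a) Let $k=1$. For every deterministic method making at most $n$ calls, there is a wiring under which no answer contains a lane.*

*(b) Let $k=\min\{h,\lceil\log_2n\rceil\}$, and let the wiring be uniformly random. A method making at most $n^{1-1/h}/64$ calls receives a lane with probability at most $1/4$.*

*Proof.* A query orders the tags by total delay, with ties broken by the first link number. The best passage through the chain takes the first tag of each bundle.

Run the method against a reduced oracle that ignores the lanes. Its answers depend on the wiring only through these first tags. Suppose that in this run no lane is ever strictly cheaper than the best chain passage. Since a lane has more links, the true oracle then gives the same answers.

(a) At each call, assign the first tag in the order to the bundle. This uses at most $n$ tags. Complete the wiring arbitrarily at the end. No lane is ever cheaper than the first tag.

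(b) Fix the random bits of the method, and assume that it makes exactly $K=\lfloor n^{1-1/h}/64\rfloor$ calls. The choice of $k$ gives $n^{1-1/k}\ge n^{1-1/h}/2$ and $2\le k\le\sqrt n/32$. Therefore
$$K+k\le n^{1-1/k}/16.\tag{3}$$
Let $U_j$ be the set of lane segments that precede all segments of bundle $j$ in the order of at least one query of the reduced run.

Fix $j$ and condition on the tags of the other bundles. Generate the run as follows. At each call, scan the remaining tags in the order of the query, uncovering their segments, and stop at the first tag of bundle $j$. After the last call, uncover the rest in a fixed order.

The next tag to be uncovered is always determined by what has been uncovered so far. Hence the segments are uncovered in a uniformly random order. A call uncovers at most one segment of bundle $j$ and then stops. So every member of $U_j$ is uncovered before the $K$-th segment of that bundle.

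Now fix $k$ lane segments and consider their order relative to the $n$ segments of the bundle. They can all belong to $U_j$ only if they lie in the first $K+k-1$ of these $n+k$ places. This has probability
$$\binom{K+k-1}k\Big/\binom{n+k}k\le\Big(\frac{K+k}n\Big)^k .$$
By (3) and a union bound, the probability that some lane has at least $k$ segments in some $U_j$ is at most
$$nk\binom{2k}k\Big(\frac{K+k}n\Big)^k\le k\,4^{-k}\le\frac14 .$$

Outside this event, each lane has more than $k$ segments outside each $U_j$. We can thus choose distinct segments of the lane, one for each $j=1,\dots,k$, with the $j$-th outside $U_j$. At every call the $j$-th chosen segment costs at least as much as the best segment of bundle $j$. Since delays are nonnegative, the lane is never cheaper than the best chain passage. ∎

A second trip purpose will carry the cost of one corridor to all rungs at once.

**Theorem 4.5.** *Let $H\ge8$, $\theta\ge1$ and $\delta\le\delta_0$. Every randomized method without a map that forecasts within $\delta$ on $\mathcal S$ needs at least*
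$$c_0\,(\theta^2\delta^{-4})^{1-1/\lfloor H/4\rfloor}$$
*calls, even on instances with two trip purposes. If $H\ge\log_2(\theta^2\delta^{-4})$, this is $\Omega(\theta^2\delta^{-4})$.*

*Proof.* Take $D=2N/3$, $\sigma=T/L$ and $n=\lfloor\theta^2L^4/128\rfloor$. Then $n\ge\max\{L,2^{20}\}$. Rung $i$ is a free road $u_i\to u_i'$ followed by a road $u_i'\to v_i$ of capacity $q$.

The second purpose has $D/2$ trips from a new node $s_1$ to a new node $z_1$. Add free roads $s_1\to u_i'$ and $v_i\to z_1$ for all $i$. Add also a corridor from $s_1$ to $z_1$ as in Lemma 4.4(b), with link capacities $D/(4n)$. The main purpose gains no new routes. A route of the second purpose uses either the corridor or exactly one road $u_i'\to v_i$. Every path has at most $4h\le H$ links.

This is $I_0$. It has an equilibrium with zero delays: the ladder is in state 0, and the second purpose sends $D/4$ through the chain and $D/4$ through the lanes.

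In $I_1$, every lane is marked and costs $\sigma$. Put the ladder in state 1. The second purpose sends $D/4$ through the chain and $q/2$ through each road $u_i'\to v_i$, which accounts for its other $Lq/2=D/4$ trips. These roads and all chain segments are saturated.

Give each road $u_i'\to v_i$ the delay $\sigma$, and each chain link the delay $\sigma/(kg)$. All routes of the second purpose now cost $\sigma$, and the rung costs sum to $T$. Lemma 4.2 yields an equilibrium. By (2) and $kg\ge h$,
$$\|p^*\|_2^2\le\frac{R^2}2+\frac{(L+n)\sigma^2}h\le\frac{R^2}2+\frac{64\,nR^2}{\theta^2L^4}\le R^2 .$$
Every wiring therefore gives a $\delta$-pair in $\mathcal S$. Lemmas 4.1 and 4.4(b) show that more than $n^{1-1/h}/64$ calls are needed. The last claim follows from $h\ge H/8$. ∎

We can now return to the accuracy measure of Kubentayeva et al.

**Corollary 4.6.** *Let $H\ge8$, $M=\sqrt{2H}N$, $\kappa=1/(R\sqrt H)$ and $\varepsilon\le\delta_0^2MR$. Estimating $P^*$ within $\varepsilon$ on $\mathcal S$ takes $\Omega((MR/\varepsilon)^2)$ calls for deterministic methods, even with a map. The same holds for randomized methods without a map if $H\ge\log_2(8M^2R^2/\varepsilon^2)$.*

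*Proof.* Here $\theta=1$. Choose $\delta$ with $\varepsilon=4\delta^2N/\kappa$, so that $\delta\le\delta_0$ and $\delta^{-4}=8(MR/\varepsilon)^2$.

Let $x_0,x_1$ be equilibrium flows of a $\delta$-pair. Their trip tables differ by more than $4\delta N$ in $\|\cdot\|_1$, since the car and transit totals both change. The flow $x_1$ is feasible for $I_0$, whose objective $C_0$ is at most that of $I_1$. Lemma 3.1 gives
$$P_1^*\ge C_0(x_1)>P_0^*+8\delta^2N/\kappa=P_0^*+2\varepsilon .$$
No estimate is correct for both instances, so the proofs of Theorems 4.3 and 4.5 apply. ∎

### 4.4 Randomized methods with a map

Theorem 4.5 relies on hiding the graph. With a known graph we instead spread the relevant information over many link costs, so that no small set of them reveals it.

Fix a prime $Q=2\ell+1$ and put $b=2\ell$. Take the complete $b$-ary tree of height $J$. A node $\nu$ has depth $|\nu|$ and, unless it is a leaf, children $\nu1,\dots,\nu b$.

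An *option* of an inner node is a polynomial of degree at most $\ell$ over $\mathbb F_Q$. An option of a leaf is a constant polynomial. A *sharing* selects an option $\pi_\nu$ for each node so that $\pi_{\nu i}(0)=\pi_\nu(i)$. We call $\xi_\nu=\pi_\nu(0)$ the *value* of $\nu$. The value of the root is the *secret*. Sharings form a vector space over $\mathbb F_Q$.

The next lemma is the usual privacy property of Shamir's scheme, iterated.

**Lemma 4.7.** *In a uniformly random sharing with a given secret, the joint distribution of the values of any fixed set of fewer than $(\ell+1)^J$ leaves does not depend on the secret.*

*Proof.* Use induction on $J$; for $J=0$ the set is empty. Call a child of the root heavy if its subtree contains at least $(\ell+1)^{J-1}$ leaves of the set. There are at most $\ell$ heavy children. By interpolation, their values are independent and uniform for every secret. Given the values of all children, the subtrees are independent. In the subtree of a child that is not heavy, the chosen leaves have a distribution independent of that child's value, by induction. ∎

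**Theorem 4.8.** *For every $\zeta>0$ there is $H_0$ with the following property. Fix $N,\kappa,R>0$ and $H\ge H_0$. For all sufficiently small $\delta$, every randomized method with a map that forecasts within $\delta$ on $\mathcal S$ needs at least $\delta^{-4+\zeta}$ calls, even on instances with four trip purposes.*

*Proof.* We choose $Q$, $J$, $L$ and $D$ later.

**Network.** Take $h=1$ and $\sigma=T/L$. Use the ladder with the rungs $u_i\to u_i'\to v_i$ of Theorem 4.5. Add a node $o$ and free links $o\to u_i'$ and $v_i\to z_1$. Put
$$W_\nu=b^{-|\nu|}D/4,\qquad \sigma_\nu=2^{|\nu|}\sigma .$$

For every option $\pi$ of every node $\nu$, build a separate path. It begins and ends with a free link, and free links alternate in it with *slots*, which are links of capacity $W_\nu$. Each slot has a type. The path contains:

- one slot of type $(\nu i,\pi(i))$ for each child $\nu i$;
- if $\nu$ is not the root, $b$ slots of type $(\nu,a)$ for each $a\in\mathbb F_Q\setminus\{\pi(0)\}$.

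There are three purposes besides the main one.

1. The first has $D/4$ trips from $s_1$ to $z_1$. The option paths of the root start at $s_1$. They end at $z_1$ if $\pi(0)=0$, and at $o$ otherwise.
2. The second travels from $s_2$ to $z_2$. For each non-root node $\nu$, an entry link of capacity $W_\nu$ leads from $s_2$ to the common start of the option paths of $\nu$. These paths end at $z_2$.
3. The third travels from $s_3$ to $z_3$. For each type $(\nu,a)$, an entry link leads from $s_3$ to a separate hub. Its capacity is the total capacity of the slots of that type minus $bW_\nu$. Free links lead from the hub to the tails of these slots, and from their heads to $z_3$.

The demands of purposes 2 and 3 equal the total capacities of their entry links. Every path has at most $H_0=2b^2+2b+5$ links.

A sharing determines the hidden costs. The first link of option $\pi$ of a leaf $\nu$ costs $\sigma_\nu$ if $\pi(0)\ne\xi_\nu$. All other costs are zero. The map does not depend on the sharing.

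**Equilibria.** Send $W_\nu$ along the path of $\pi_\nu$ for every $\nu$. This puts a total load of $bW_\nu$ on the slots of each type $(\nu,a)$. The load comes from the parent of $\nu$ if $a=\xi_\nu$, and from $\nu$ itself otherwise. Purpose 3 fills exactly the remaining capacity, using one slot per trip. All slots and entry links are then saturated.

If the secret is 0, purpose 1 avoids the ladder. With the ladder in state 0 and no delays, every used route costs zero, so this is an equilibrium.

If the secret is 1, purpose 1 passes through $o$ and sends $q/2$ through each link $u_i'\to v_i$. Put the ladder in state 1, give these saturated links the delay $\sigma$, and apply Lemma 4.2. Give a slot of type $(\nu,a)$ the delay $\sigma_\nu/b$ if $a\ne\xi_\nu$, and zero otherwise.

Consider an option $\pi$ of $\nu$. Its *lower cost* is its hidden cost if $\nu$ is a leaf, and otherwise the total delay on its slots of the children's types. The lower cost of $\pi_\nu$ is zero. If $\pi(0)\ne\xi_\nu$, the lower cost is at least $\sigma_\nu$. For a leaf this is the definition. For an inner node, $\pi$ and $\pi_\nu$ differ in at least $\ell$ of the points $1,\dots,b$, and each difference contributes $2\sigma_\nu/b=\sigma_\nu/\ell$.

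It follows that every route of purpose 1 costs at least $\sigma$, with equality on the used routes.

For a non-root node, the slots of types $(\nu,\cdot)$ contribute $b\sigma_\nu$ if $\pi(0)=\xi_\nu$, and $(b-1)\sigma_\nu$ otherwise. Hence $\pi_\nu$ is a cheapest option of $\nu$. For purpose 3, all slots of one type have equal delay, and passing further slots cannot lower the cost.

Finally, choose the delays of the entry links so that every used route of purposes 2 and 3 costs $b2^J\sigma$. These delays lie in $[0,b2^J\sigma]$. This completes an equilibrium.

**Parameters.** Constants in $O(\cdot)$ may depend on $Q$ and $\kappa$. Each level of the tree contributes slots of total capacity $O(D)$. So the total demand is $\Gamma D$, where $\Gamma=O(J)$ does not depend on $L$ or $D$.

Let $J$ be the largest integer with $(8b)^J\le\delta^{-4}$. Put $D=N/\Gamma$ and $L=\lfloor1/(9\Gamma\delta)\rfloor$. The car totals for secrets 0 and 1 differ by $D/(4L)>2\delta N$. As $\delta\to0$, we have $L\to\infty$ and $\sigma=O(J^2\delta^2)$. There are $O(b^J)$ slots and entry links, so
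$$\|p^*\|_2^2\le2LT^2+L\sigma^2+O\big((4b)^J\sigma^2\big)=O(1/L)+O(J^42^{-J})\to0 .$$
For small $\delta$, all instances with secret 0 or 1 therefore belong to $\mathcal S$.

**Number of calls.** We simulate the oracle by reading leaf values. Hidden costs occur only on routes from $s_2$ to $z_2$ or $z_3$, and each such route involves at most one leaf. Call a leaf *settled* if all sharings consistent with the values read so far, with any secret, give it the same value.

For each of these two pairs, compute the oracle's answer as if all options of unsettled leaves had zero hidden cost. If the route involves no unsettled leaf, it is the true answer, because other routes can only be more expensive than assumed. Otherwise read the leaf that it involves and repeat.

Let the sharing be uniform among all sharings. Given the previous reads, an unsettled value is a nonconstant affine function on an affine space, so it is uniform in $\mathbb F_Q$. With probability $1/Q$ it matches the option on the route, and that route is then the answer. Thus $K$ calls need at most $2QK$ reads in expectation. If $K\le\ell^J/(8Q)$, more than $\ell^J$ reads are needed with probability at most $1/4$.

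Abort the simulation when it attempts to exceed $\ell^J$ reads. For fixed random bits, each record of the simulation prescribes the values of a fixed set of at most $\ell^J$ leaves. By Lemma 4.7, the distribution of the record, including the event of aborting, is the same for every secret. The output distributions for secrets 0 and 1 are therefore within total variation distance $1/4$. As in Lemma 4.1, the method fails on some instance.

Finally, $\ell^J\ge\ell^{-1}\delta^{-4\ln\ell/\ln(16\ell)}$. It suffices to choose $Q$ so that $4\ln\ell/\ln(16\ell)>4-\zeta$. ∎

## 5 Lower bound for the Beckmann model

The ladder depends on hard capacities. For Lipschitz link times we replace it with a sequence of stages, each of which doubles a change of cost.

**Theorem 5.1.** *Let $H\ge8$, $\lambda\ge1$ and $\delta\le\delta_0$. A method without a map that forecasts within $\delta$ on $\mathcal B$ needs at least $c_0\lambda\delta^{-2}$ calls if it is deterministic, and at least $c_0(\lambda\delta^{-2})^{1-1/\lfloor H/4\rfloor}$ calls if it is randomized. The instances have affine link times and $O(\log(1/\delta))$ trip purposes.*

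*Proof.* Let $h=\lfloor H/4\rfloor$ and $\Delta=3\delta N$. Let $J$ be the largest integer with $2^J\le1/(3500\delta)$. Put $\Delta_j=(81\cdot2^{J-j}-80)\Delta$ for $0\le j\le J$. Then
$$\Delta_J=\Delta,\qquad \Delta_0\ge2^J\Delta,\qquad \tfrac12\Delta_{j-1}-\Delta_j=40\Delta .$$

**Network.** There are purposes $0,\dots,J$, each with its own origin and destination. Purpose 0 has $6\Delta_0$ trips, and purpose $j$ has $\Delta_j$ trips for $0<j<J$. Together these number less than $567\cdot2^J\Delta<N/2$. Purpose $J$ is the main one and has the remaining $D>N/2$ trips. Put
$$T=\frac1\kappa\ln\frac{D+2\Delta}{D-2\Delta}\le\frac{10\Delta}{\kappa N},\qquad \sigma=2^{-J}T,\qquad n=\Big\lfloor\frac{4^J\lambda}{80}\Big\rfloor .$$

*Trunk 0* is a corridor, with $k$ as in the relevant part of Lemma 4.4. Each of its links has time $n\sigma f/(kg\Delta_0)$ at flow $f$. A flow $F$ spread evenly over the chain then takes time $\sigma F/\Delta_0$. Spread evenly over the lanes, it takes $2\sigma F/\Delta_0$.

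For $1\le j\le J$, *trunk $j$* consists of a road $A_j$, a link of zero time, and a road $B_j$, in series. Each of the two roads has time $2^{j-1}\sigma f/(40\Delta)$, divided equally among its links.

The slopes of the link times are admissible:
$$\frac{n\sigma}{kg\Delta_0}\le\frac{80n}{4^J\kappa NH}\le\Lambda,\qquad \frac{2^{j-1}\sigma}{40\Delta h}\le\frac1{\kappa NH}\le\Lambda .$$

Connect the origin of purpose $j$ to the start of trunk $j$, and the end of that trunk to its destination, by links of constant time. For $j<J$, connect this origin and destination in the same way to $A_{j+1}$ and to $B_{j+1}$. Links entering destinations have zero time.

A purpose $j<J$ thus has three basic choices: trunk $j$, road $A_{j+1}$ or road $B_{j+1}$. Its only other route passes both $A_{j+1}$ and $B_{j+1}$, and is never cheaper than the route through $A_{j+1}$ alone. The main purpose chooses between trunk $J$ and transit. Every path has at most $4h\le H$ links.

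**Equilibria.** In $I_0$, every purpose $j<J$ uses its trunk, and the main purpose splits equally between the modes. Purpose 0 sends $4\Delta_0$ through the chain and $2\Delta_0$ through the lanes, so both take time $4\sigma$. Choose nonnegative times for the links leaving each origin so that its three basic choices cost the same. Set the transit time equal to the car time of the main purpose. This is an equilibrium.

In $I_1$, every lane is marked and has the additional cost $5\sigma$. Each purpose $j<J$ moves $\Delta_j$ trips off its trunk and divides them equally between $A_{j+1}$ and $B_{j+1}$. The main purpose moves $\Delta$ trips to transit.

The remaining $5\Delta_0$ trips of purpose 0 all use the chain, whose time rises from $4\sigma$ to $5\sigma$. The flow on each of $A_j$ and $B_j$ rises by $\Delta_{j-1}/2-\Delta_j=40\Delta$, so the time of each rises by $2^{j-1}\sigma$. All three basic choices of a purpose $j<J$ therefore become more expensive by $2^j\sigma$ and remain equal in cost. The car time of the main purpose rises by $T$, and (1) gives $D/2-\Delta$ car trips, as required.

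So $(I_0,I_1)$ is a $\delta$-pair in $\mathcal B$ for every wiring. Since $n=\Omega(\lambda\delta^{-2})$, Lemmas 4.1 and 4.4 give both bounds. ∎

## 6 Scope of the bounds

**Destination choice.** The same orders hold for forecasting one entry of the trip matrix in a model with a single mode. Remove the transit link. Give the main purpose a second origin $\tilde s$ and a second destination $\tilde z$, with all four productions and attractions equal to $D$. Add uncongested links $\tilde s\to z$ and $\tilde s\to\tilde z$ of zero cost, and $s\to\tilde z$ of cost $T_{\rm transit}$. The number $y$ of trips from $s$ to $z$ then satisfies
$$T_{\rm car}-T_{\rm transit}+\frac2\gamma\ln\frac y{D-y}=0,$$
which is (1) with $\gamma/2$ in place of $\kappa$. The number of trips at most doubles, so only constants change.

**Limitations.** Our networks grow as $\delta\to0$. The results therefore leave room for faster rates whose constants depend on the number of links or on the smallest capacity. They do not apply to algorithms that read the entire instance. Theorem 5.1 concerns the class of Lipschitz link times and makes no claim about quartic BPR functions in particular. We have not determined the randomized complexity for a single origin–destination pair, or whether the loss $\zeta$ in Theorem 4.8 is necessary.
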